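# A Short Proof of the Adaptive Lower Bound for Tolerant Junta Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen and Patel [FOCS 2023] that $k^{\Omega(\log(1/(\varepsilon_2-\varepsilon_1)))}$ adaptive queries are needed to distinguish functions $\varepsilon_1$-close to a $k$-junta from functions $\varepsilon_2$-far from all $k$-juntas. The proof covers their full range of parameters. Our hard instances encode a map $h$ by the inner product $\langle h(x),y\rangle$, where $h$ is either a permutation or a map with hidden collisions. Every instance has the required distance to juntas, so no concentration inequality or random walk estimate is needed. Two padding arguments then recover their bounds for relaxed testers and for small distances, the latter with one hypothesis removed.

## 1 Introduction

**Junta Testing.** A *$k$-junta* is a function $f:\{0,1\}^n\to\{0,1\}$ whose value is determined by at most $k$ of its variables. Fischer et al. [FKR+04] showed that this property can be tested with a number of queries independent of $n$. For a small constant distance parameter, the adaptive query complexity is $\Theta(k\log k)$ [CG04, Bla09, Sağ18].

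**Tolerant Testing.** In the tolerant model of Parnas, Ron and Rubinfeld [PRR06], functions near the property must be accepted too. A *$(k,\varepsilon_1,\varepsilon_2)$-tester* accepts every function at distance at most $\varepsilon_1$ from some $k$-junta, and rejects every function at distance at least $\varepsilon_2$ from all $k$-juntas. A relaxed *$(k,k',\varepsilon_1,\varepsilon_2)$-tester*, where $k'\ge k$, only has to reject functions at distance at least $\varepsilon_2$ from all $k'$-juntas. Testers may be adaptive, must work for every $n$, and must be correct with probability at least $2/3$. Throughout, we write
$$\varepsilon:=\varepsilon_2-\varepsilon_1 .$$

**Previous Results.** For constant $\varepsilon$, the non-adaptive complexity of tolerant junta testing is $2^{\widetilde\Theta(\sqrt k)}$ [CDL+24, NP24], while $2^{\widetilde O(k^{1/3})}$ adaptive queries suffice [CPS26]. The first superpolynomial adaptive lower bound is due to Chen and Patel [CP23]. They compare a random function with one that satisfies a parity constraint on each subcube in a hidden set of directions. Most of their proof is spent locating the two distances to juntas. This takes a coupling argument, estimates for biased random bits, a case analysis over the variables of the junta, and Hoeffding's inequality with a union bound.

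Tal and Yuan [TY26] obtain a wider separation of the distances by planting a junta on the words of an error-correcting code. Their bound is superpolynomial only when $\varepsilon_1$ and $\varepsilon_2$ tend to $1/2$, so it covers a different regime. Their analysis of the distances uses a Khintchine-type estimate, Hoeffding's inequality and a union bound over sets of variables.

**Our Contribution.** We give a simpler proof of the main theorem of [CP23].

**Theorem 1** ([CP23, Theorem 1]). *If $0.01\le\varepsilon_1<\varepsilon_2\le0.49$ and $\varepsilon\ge2^{-O(k^{0.99})}$, then every $(k,\varepsilon_1,\varepsilon_2)$-tester makes $k^{\Omega(\log(1/\varepsilon))}$ queries.*

There are two simplifications. First, we replace the random function by $\langle\pi(x),y\rangle$ for a random permutation $\pi$. This function is far from juntas for *every* $\pi$, and each yes-instance is at an exactly known distance from an explicit junta. Randomness is used only to hide collisions from the tester.

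Second, our no-instances are far even from juntas with somewhat more than $k$ variables. We can therefore move the two distances to any prescribed $\varepsilon_1,\varepsilon_2$ by taking an AND with a function of a few new variables, without asking which of them a junta reads. The same construction handles large $\varepsilon$, for which [CP23] appeals to the separate lower bound of [CG04].

The relaxed and small-distance bounds of [CP23] follow by padding.

**Theorem 2** ([CP23, Theorem 2]). *There is a constant $\gamma_0>0$ such that the following holds. If $0.01\le\varepsilon_1<\varepsilon_2\le0.49$, $\varepsilon\ge2^{-k^{0.1}}$ and $1/k\le\gamma\le\gamma_0$, then every $(k,(1+\gamma)k,\varepsilon_1,\varepsilon_2)$-tester makes $(1/\gamma)^{\Omega(\log(1/\varepsilon))}$ queries.*

**Theorem 3.** *If $0<\varepsilon_1<\varepsilon_2\le0.49$ and $\varepsilon\ge2^{-O(k^{0.99})}$, then every $(k,\varepsilon_1,\varepsilon_2)$-tester makes $k^{\Omega(\log(\varepsilon_2/\varepsilon))}$ queries.*

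Theorem 3 is [CP23, Theorem 3] without its hypothesis $\varepsilon_2/\varepsilon\ge\log^{O(1)}(1/\varepsilon_2)$.

Several ingredients come from earlier work, although we prove each one here. Planting on a single code in hidden coordinates is the idea of Tal and Yuan [TY26], and a related distance coloring appears in [CP23, Section 3]. The decision tree argument in Lemma 2 follows both papers. The functions $\langle\pi(x),y\rangle$ are the classical Maiorana–McFarland bent functions [McF73], which have been used in query lower bounds for Forrelation [GS25, CCM26]. A collision problem was reduced to non-tolerant junta testing in [ABRW16], using the addressing functions of [AS07].

**Notation.** We write $\operatorname{dist}(f,g)$ for the fraction of inputs on which $f$ and $g$ differ, and $\operatorname{dist}(f,\mathcal J_k)$ for its minimum over $k$-juntas $g$. The string $x|_J$ lists the bits of $x$ indexed by $J$, in increasing order of index. Inner products $\langle\cdot,\cdot\rangle$ are taken modulo $2$, and $\mathbb I_E$ is the indicator of $E$. The *density* of $S\subseteq\{0,1\}^t$ is $|S|/2^t$. Logarithms are to base $2$, and asymptotic bounds are for sufficiently large $k$.

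## 2 The Lower Bound for Tolerant Junta Testing

We prove an explicit bound that also applies to relaxed testers.

**Theorem 4.** *Let $0\le\varepsilon_1<\varepsilon_2$ with $0.01\le\varepsilon_2\le0.49$, and let $d=\lceil\frac1{20}\log(1/\varepsilon)\rceil$. For $k\ge160d$, every $(k,k+20d,\varepsilon_1,\varepsilon_2)$-tester makes at least*
$$\left(\frac{k}{160d}\right)^{d/2}$$
*queries.*

This implies Theorem 1. A $(k,\varepsilon_1,\varepsilon_2)$-tester is also a $(k,k+20d,\varepsilon_1,\varepsilon_2)$-tester. Moreover, $d=O(k^{0.99})$ gives $k/(160d)\ge k^{0.005}$ for large $k$, so the bound is at least $k^{d/400}=k^{\Omega(\log(1/\varepsilon))}$.

The no-instances rest on the following fact, whose short proof closes the section.

**Lemma 1.** *For every permutation $\pi$ of $\{0,1\}^m$ and every $K$, the function $(x,y)\mapsto\langle\pi(x),y\rangle$ has distance at least $\frac12(1-2^{K/2-m})$ from all $K$-juntas.*

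The construction depends on positive integers $d\le\ell\le m$ and $r$, and on a fixed set $A\subseteq\{0,1\}^r$ whose density we call $2\alpha$. These are chosen in the proof of Theorem 4. Given a map $h:\{0,1\}^m\to\{0,1\}^m$, define
$$f_h(x,y,z):=\mathbb I_{z\in A}\cdot\langle h(x),y\rangle,\qquad x,y\in\{0,1\}^m,\ z\in\{0,1\}^r .$$

Fix an inclusion-maximal set $C\subseteq\{0,1\}^\ell$ that contains $0^\ell$ and has pairwise Hamming distances at least $d$. Let $\rho$ be its density. For $J\subseteq[m]$ of size $\ell$, let $x^{J\to0}$ be $x$ with the bits in $J$ set to zero, and put
$$\phi_J(x):=\begin{cases}x^{J\to0}&\text{if }x|_J\in C,\\ x&\text{otherwise.}\end{cases}$$

The two distributions are as follows.

- $\mathcal D_{NO}$: Draw a uniform permutation $\boldsymbol\pi$ of $\{0,1\}^m$. Output $f_h$ for $h=\boldsymbol\pi$.
- $\mathcal D_{YES}$: Draw $\boldsymbol\pi$ as above and, independently, a uniform set $\mathbf J\subseteq[m]$ of size $\ell$. Output $f_h$ for $h=\boldsymbol\pi\circ\phi_{\mathbf J}$.

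To tell them apart, an algorithm has to find a collision of $h$, and for this it has to guess $d$ elements of $\mathbf J$.

**Lemma 2.** *Suppose a randomized $q$-query algorithm rejects with probability at least $2/3$ under $\mathcal D_{NO}$ and at most $1/3$ under $\mathcal D_{YES}$. Then $q\ge(m/\ell)^{d/2}$.*

*Proof.* Let $x\ne x'$ and suppose $\phi_J(x)=\phi_J(x')$. Then $x$ and $x'$ agree outside $J$. Since $0^\ell\in C$, a point with $x|_J\notin C$ is the only preimage of its image. So $x|_J$ and $x'|_J$ are distinct words of $C$. Thus $x$ and $x'$ differ in at least $d$ coordinates, all in $J$. Any $d$ given coordinates lie in $\mathbf J$ with probability $\prod_{i=0}^{d-1}\frac{\ell-i}{m-i}$, and hence
$$\Pr[\phi_{\mathbf J}(x)=\phi_{\mathbf J}(x')]\le(\ell/m)^d\qquad\text{for all }x\ne x'.\tag{1}$$

One query to $h$ answers a query to $f_h$. After fixing its coins, we may therefore view the algorithm as a decision tree of depth at most $q$ that queries $h$ and never repeats a query. Fix a root-to-leaf path. Its queries form a fixed set, and by (1) the map $\phi_{\mathbf J}$ is injective on this set with probability at least
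$$\eta:=1-\tfrac{q^2}{2}(\ell/m)^d .$$
The values of $\boldsymbol\pi$ on a list of distinct points have the same joint distribution for all lists of a given length. So, conditioned on any such $\mathbf J$, the path is followed with the same probability as under $\mathcal D_{NO}$. Summing over rejecting paths and averaging over the coins gives
$$\Pr_{\mathcal D_{YES}}[\text{reject}]\ \ge\ \eta\cdot\Pr_{\mathcal D_{NO}}[\text{reject}].$$
The hypothesis now forces $\eta\le1/2$, that is, $q^2\ge(m/\ell)^d$. ∎

We turn to the distances.

**Lemma 3.** *For every permutation $\pi$, every $J\subseteq[m]$ of size $\ell$, and every $K$,*

1. $\operatorname{dist}(f_\pi,\mathcal J_K)\ge\alpha(1-2^{K/2-m})$;
2. $\operatorname{dist}(f_{\pi\circ\phi_J},\mathcal J_{2m+r-\ell})\le\alpha(1-\rho)$.

*Proof.* A $K$-junta remains a $K$-junta when $z$ is fixed. Applying Lemma 1 for each $z\in A$ gives the first part.

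For the second, the function $\mathbb I_{z\in A}\cdot\langle\pi(x^{J\to0}),y\rangle$ ignores $\ell$ of the $2m+r$ variables. It agrees with $f_{\pi\circ\phi_J}$ unless $z\in A$ and $x|_J\notin C$, which happens for a $2\alpha(1-\rho)$ fraction of the pairs $(x,z)$. For such a pair, the two functions are distinct linear forms in $y$, so they differ on half of all $y$. ∎

*Proof of Theorem 4.* Set
$$r=20d,\qquad \ell=4r,\qquad m=\lfloor(k+3r)/2\rfloor,\qquad \delta=2^{-r}.$$
Then $m\ge k/2\ge\ell$ and $\delta\le\min(\varepsilon,2^{-20})$. Every multiple of $\delta$ in $[0,1]$ is the density of a subset of $\{0,1\}^r$, so we can choose $A$ with
$$\varepsilon_2+\delta\ \le\ \alpha\ \le\ \varepsilon_2+2\delta\ <\ 1/2 .$$

*No-instances.* We have $(k+r)/2-m\le1-r$. By Lemma 3, every function in the support of $\mathcal D_{NO}$ has distance at least $\alpha(1-2\delta)\ge\alpha-\delta\ge\varepsilon_2$ from all $(k+r)$-juntas.

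*Yes-instances.* We have $2m+r-\ell=2m-3r\le k$. By Lemma 3, every function in the support of $\mathcal D_{YES}$ is within $\alpha(1-\rho)$ of a $k$-junta. If $d=1$, then $C$ is the whole cube and this distance is $0$.

Suppose $d\ge2$. By maximality, the balls of radius $d-1$ around the words of $C$ cover $\{0,1\}^\ell$ (this is Gilbert's argument [Gil52]). Each ball has at most $\big(\frac{e\ell}{d-1}\big)^{d-1}\le(160e)^{d-1}\le2^{9(d-1)}$ points. Since $\varepsilon<2^{-20(d-1)}$, we get $\rho\ge2^{-9(d-1)}\ge2^{11}\varepsilon$. Therefore
$$\alpha-\alpha\rho\ \le\ (\varepsilon_2+2\varepsilon)-0.01\cdot2^{11}\varepsilon\ \le\ \varepsilon_2-\varepsilon\ =\ \varepsilon_1 .$$

A $(k,k+r,\varepsilon_1,\varepsilon_2)$-tester thus satisfies the hypothesis of Lemma 2, and $m/\ell\ge k/(160d)$. ∎

*Proof of Lemma 1.* Let $F(x,y)=(-1)^{\langle\pi(x),y\rangle}$. Its Fourier coefficients are
$$\widehat F(u,v)=\mathbb E_{x,y}\big[(-1)^{\langle u,x\rangle+\langle\pi(x)\oplus v,\,y\rangle}\big]=\pm2^{-m},$$
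because the average over $y$ vanishes unless $x=\pi^{-1}(v)$. If $g$ is a $K$-junta, then $G=(-1)^g$ has at most $2^K$ nonzero Fourier coefficients, and their squares sum to $1$. By Plancherel and Cauchy–Schwarz,
$$1-2\Pr[F\ne G]=\sum_{u,v}\widehat F(u,v)\,\widehat G(u,v)\le2^{-m}\sum_{u,v}|\widehat G(u,v)|\le2^{K/2-m}.\qquad∎$$

*Remark.* As in [CP23], the constants $0.01$ and $0.49$ are not special. To allow $\beta\le\varepsilon_2\le\frac12-\beta$ for a constant $\beta>0$, replace $20$ by a positive integer $c$ with $2^c\ge24ec/\beta$, and $160$ by $8c$. Then $2\delta<\beta$, and for $d\ge2$ we have $\rho\ge(8ec)^{-(d-1)}\ge3\varepsilon/\beta$. The rest of the proof is unchanged.

## 3 Lower Bounds for Relaxed Testing and Small Distances

Theorems 2 and 3 follow from Theorem 4 by two transformations. Given $f$, let $f^{\oplus b}$ be obtained by replacing each variable with the parity of its own block of $b$ new variables. Let $f^\wedge(w,u)=w\wedge f(u)$, where $w$ is one new variable. A query to either function can be answered with one query to $f$. The first identity below is [CP23, Lemma 7], for which we give a shorter proof.

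**Lemma 4.** *For every Boolean function $f$ and all integers $b\ge1$ and $K\ge0$,*

1. $\operatorname{dist}(f^{\oplus b},\mathcal J_K)=\operatorname{dist}(f,\mathcal J_{\lfloor K/b\rfloor})$;
2. $\operatorname{dist}(f^\wedge,\mathcal J_{K+1})=\frac12\operatorname{dist}(f,\mathcal J_K)$.

*Proof.* In both parts, "$\le$" follows by applying the same transformation to the junta closest to $f$. We prove "$\ge$".

For the first part, let $g$ be a $K$-junta. Select one variable from each block, choosing one that $g$ ignores whenever possible. Then $g$ depends on at most $\lfloor K/b\rfloor$ selected variables. Under any assignment to the unselected variables, $g$ becomes a $\lfloor K/b\rfloor$-junta and $f^{\oplus b}$ becomes $f$ with some inputs negated. Negating inputs preserves the distance to juntas, so averaging over the assignments gives the claim.

For the second part, let $g$ be a $(K+1)$-junta. If $g$ depends on $w$, then $g(1,\cdot)$ is a $K$-junta, and the inputs with $w=1$ give the bound. Otherwise, whenever $f(u)=1$, the function $g$ differs from $f^\wedge$ at one of $(0,u)$ and $(1,u)$. Hence $\operatorname{dist}(f^\wedge,g)\ge\frac12\operatorname{dist}(f,0)\ge\frac12\operatorname{dist}(f,\mathcal J_K)$. ∎

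*Proof of Theorem 2.* Take $d$ as in Theorem 4, and set $r=20d$, $b=\lceil\gamma k/r\rceil$ and $k_0=\lfloor k/b\rfloor$. Then $\lfloor(1+\gamma)k/b\rfloor\le k_0+r$. By Lemma 4, running the given tester on $f^{\oplus b}$ yields a $(k_0,k_0+r,\varepsilon_1,\varepsilon_2)$-tester for $f$.

We claim that $k_0/(8r)\ge\gamma^{-1/2}$ if $\gamma_0$ is small enough. If $b=1$, then $k_0=k\ge1/\gamma$ is large and $r\le k^{0.1}+20$, so $k_0/(8r)\ge\sqrt k\ge\gamma^{-1/2}$. If $b\ge2$, then $b\le2\gamma k/r$, so $k_0\ge r/(4\gamma)$ and $k_0/(8r)\ge1/(32\gamma)\ge\gamma^{-1/2}$. Since $8r=160d$, Theorem 4 gives a lower bound of $(1/\gamma)^{d/4}$. ∎

*Proof of Theorem 3.* Let $s\ge0$ be the least integer with $2^s\varepsilon_2\ge0.01$. Then $2^s\varepsilon_2\le0.49$, so $s\le\log(1/\varepsilon_2)=O(k^{0.99})$. Applying the second part of Lemma 4 a total of $s$ times turns the given tester into a $(k-s,2^s\varepsilon_1,2^s\varepsilon_2)$-tester.

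The new gap $2^s\varepsilon$ lies between $\varepsilon$ and $\varepsilon/\varepsilon_2$. The corresponding $d$ in Theorem 4 is therefore at least $\frac1{20}\log(\varepsilon_2/\varepsilon)$ and at most $O(k^{0.99})$. For large $k$, the number of queries is at least $\big(\frac{k-s}{160d}\big)^{d/2}\ge k^{d/400}$. ∎

## 4 Limits of the Construction

Our distributions cannot give a bound beyond $k^{O(\log(1/\varepsilon))}$. A string of weight $d$ lies within distance $d-1$ of $C$, so $C$ contains a nonzero word of weight less than $2d$. In every yes-instance, $h$ therefore has a collision in the ball of radius $2d$ around $0^m$. Each value of $h$ can be read with $m$ queries to $f_h$, so $m^{O(d)}$ non-adaptive queries distinguish the distributions. To our knowledge, it remains open whether a superpolynomial adaptive lower bound holds for some fixed constants $\varepsilon_1<\varepsilon_2$.
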